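# The exact cost of recovering resolvents from the orbits of a nonexpansive semigroup, with an application to split equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

**Purpose:** Iterative methods see a nonexpansive semigroup through its orbits and an equilibrium problem through its resolvents. For a linear semigroup, the Laplace transform of one orbit is a value of the resolvent. We determine how much the orbits reveal in the nonlinear case.

**Methods:** The upper bounds for orbit methods use iterated Laplace means. The lower bounds hold in infinite-dimensional Hilbert spaces. They cover adaptive and randomized methods that observe finitely many orbits of infinite length in each of $N$ rounds.

**Results:** Suppose that a common fixed point lies within distance $R$ of $u$. The minimax error in computing a resolvent at $u$, or the common fixed point nearest to $u$, is exactly $R/\sqrt{N+1}$. This holds already for convex gradient flows, when no uniform bound is placed on the slopes. For a split generalized equilibrium and fixed point problem with $\|A\|\le1$ and a solution within distance $R$, the optimal residual has order $R/\sqrt N$. By contrast, $N$ resolvents with growing parameters give $12R/N$. The order $N^{-1/2}$ is also optimal for resolvents of uniformly bounded generators, and for the response to a constant force applied at an equilibrium.

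**Conclusions:** In the worst case, no averaging or extrapolation of orbits improves the order $N^{-1/2}$ in these problems. For the split problem, resolvents give a quadratic saving over complete orbits.

**Keywords:** Nonexpansive semigroup, Resolvent, Split generalized equilibrium problem, Oracle complexity

**MSC:** 47H20, 47J25, 65K15, 90C60

## Introduction

In what follows, $H$, $H_1$ and $H_2$ are real Hilbert spaces, and $P_C$ is the metric projection onto a nonempty closed convex set $C$.

A *nonexpansive semigroup* on $C\subseteq H$ is a family $S=\{T(t):t\ge0\}$ of nonexpansive self-mappings of $C$ with $T(0)=I$, $T(s+t)=T(s)T(t)$ and continuous orbits. By the theory of Kōmura [1] and Crandall and Pazy [2] (see [3, Chapter IV]), $S$ is the flow of $\dot z+Gz\ni0$ for a unique maximal monotone operator $G$ with $\overline{D(G)}=C$. We call $G$ the *generator*. The set of common fixed points is $\mathrm{Fix}(S)=G^{-1}0$. We write
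$$J_r=(I+rG)^{-1}\quad(0<r<\infty),\qquad J_\infty=P_{\mathrm{Fix}(S)}\quad\text{if }\mathrm{Fix}(S)\ne\emptyset.$$

The *orbit* of $z\in H$ is the curve $t\mapsto T(t)P_Cz$ on $[0,\infty)$. Its *Laplace mean* is
$$L_sz=\frac1s\int_0^\infty e^{-t/s}\,T(t)P_Cz\,dt,\qquad s>0.\tag{1}$$
If $G$ is linear, then $J_r=L_r$. For nonlinear $G$ this identity fails. The classical reconstruction of $J_r$ is a limit of solutions of implicit equations, and involves infinitely many orbits.

In 1997, Shimizu and Takahashi [4] adapted Halpern's iteration [5] to semigroups. Their scheme
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\frac1{s_n}\int_0^{s_n}T(t)x_n\,dt,\qquad s_n\to\infty,\tag{2}$$
approximates $J_\infty u$. Chen and Song [6] and Plubtieng and Punpaeng [7] gave viscosity versions, and Cianciaruso et al. [8] added an equilibrium problem.

In 2013, following Moudafi [9], Kazmi and Rizvi [10] treated the *split generalized equilibrium problem* (SGEP). Given a bounded linear operator $A:H_1\to H_2$, it asks for $x\in C$ with $Ax\in Q$ and
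$$(F_1+h_1)(x,y)\ge0\quad(y\in C),\qquad (F_2+h_2)(Ax,y)\ge0\quad(y\in Q).$$
Let $\Gamma$ be its solution set, and let $J^1_r,J^2_r$ be the resolvents of the two bifunctions. To approximate a point of $\mathrm{Fix}(S)\cap\Gamma$, they used
$$\begin{aligned}u_n&=J^1_{r_n}\big(x_n+\delta A^*(J^2_{r_n}-I)Ax_n\big),\\ x_{n+1}&=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nB\big)\frac1{s_n}\int_0^{s_n}T(t)u_n\,dt,\end{aligned}\tag{3}$$
where $f$ is a contraction and $B$ is strongly positive.

Suppose, as in [10], that the bifunctions are monotone and their resolvents are defined everywhere. Let $w\in B_1x$ mean that $x\in C$ and $(F_1+h_1)(x,y)\ge\langle w,y-x\rangle$ for all $y\in C$, and define $B_2$ likewise. Then $J^i_r=(I+rB_i)^{-1}$, and $B_i$ is maximal monotone by Minty's theorem. The problem thus reads
$$0\in B_1x,\qquad0\in B_2(Ax),\qquad0\in Gx.\tag{4}$$

The three conditions in (4) have the same form, yet (3) treats two by resolvents and the third by long orbits. This raises the question of whether an orbit is as useful as a resolvent. It could be, since the ergodic limit of a single orbit already solves $0\in Gx$.

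Lower bounds are known for subgradient oracles [11,12] and for proximal oracles [13]. For fixed point residuals, Park and Ryu [14] proved that the rate of Halpern's iteration found by Lieder [15] is exactly optimal. Jang and Ryu [16] recently showed that higher derivatives do not accelerate the computation of fixed points. These results do not cover orbits. On the usual hard example, a maximum of linear functions, one orbit uncovers every hidden direction. We know of no earlier lower bound for these problems that allows complete orbits.

In this paper, we find the exact minimax error for recovering $J_ru$ from orbits, and the optimal order for (4). Several ideas are borrowed. Hiding directions one at a time goes back to [11,12]. Turning a point with almost no loss of norm is the mechanism of the counterexamples of Baillon [17] and Hundal [18]. The resolvent method in Theorem 2(iii) adapts the accelerated scheme of Auslender and Teboulle [19] and Tseng [20].

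We next fix the model and collect the tools.

**Definition 1.** An *$N$-round orbit method* knows all data of the problem except $G$. In each of $N$ rounds it chooses finitely many points of $H$ and receives their entire orbits. It then returns a point $\hat z$. Its choices are arbitrary measurable functions of a random seed and of the curves received so far.

In particular, $N$ steps of (2) or (3) form such a method, whatever the parameters.

**Lemma 1.** *Let $G$ generate $S$.*

(i) [3, Chapter III] *The orbit of a point of $D(G)$ is the unique Lipschitz solution of $\dot z+Gz\ni0$ starting there. For $z\in C$ and $w\in Gy$,*
$$\|T(t)z-y\|^2\le\|z-y\|^2-2\int_0^t\langle w,T(\tau)z-y\rangle\,d\tau .$$

(ii) [3,21] *If $\mathrm{Fix}(S)\ne\emptyset$, then $J_ru\to J_\infty u$ as $r\to\infty$. Also, the Cesàro means of the orbit of $z$ converge weakly to a point of $\mathrm{Fix}(S)$, which we denote by $L_\infty z$.*

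(iii) [22] *If $w\in Gz$, then $\|(J_{1/N})^Nz-T(1)z\|\le2\|w\|/\sqrt N$.*

**Lemma 2.** *For $z\in H$, $w\in Gy$ and $0<s<\infty$,*
$$\|L_sz-y+sw\|^2\le\|z-y\|^2+s^2\|w\|^2.$$

*Proof.* Orbits grow at most linearly, so (1) converges. Apply Lemma 1(i) to $P_Cz$ and integrate against $s^{-1}e^{-t/s}\,dt$. Jensen's inequality, Fubini's theorem and $\|P_Cz-y\|\le\|z-y\|$ give
$$\|L_sz-y\|^2\le\|z-y\|^2-2s\langle w,L_sz-y\rangle.$$
Now complete the square. □

**Notation.** We put $a^+=\max\{a,0\}$. For an orthogonal decomposition $E=E_0\oplus\dots\oplus E_{N+1}$, we write $E_{\le k}=E_0\oplus\dots\oplus E_k$, and similarly $E_{<k}$, $E_{>k}$, $E_{\ge k}$. The projections onto $E_k$ and $E_{\ge k}$ are $\pi_k$ and $\pi_{\ge k}$.

**Lemma 3.** *Let $E=E_0\oplus\dots\oplus E_{N+1}$ be a finite-dimensional Euclidean space, $p\in E$ and $\delta,\eta>0$. Let $G,G^{[1]},\dots,G^{[N]}$ be maximal monotone operators with domain $E$ such that, for $1\le k\le N$:*

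(a) *$G^{[k]}$ takes values in $E_{\le k}$ and is invariant under translations by $E_{>k}$;*

(b) *if $\|\pi_{\ge k}(z-p)\|\le\delta$, then $z$ has the same orbit under $G$ and $G^{[k]}$.*

*Let $H$ be infinite-dimensional, and fix a linear isometry $E_0\to H$ and an $N$-round orbit method. Then the isometry extends to a linear isometry $U:E\to H$ with the following property. When the method is run on*
$$G_U(z)=U\,G(p+U^*z),$$
*its output satisfies $\|\pi_{N+1}U^*\hat z\|\le\delta$ with probability at least $1-\eta$.*

*Proof.* The operator $G_U$ is maximal monotone. The $G_U$-orbit of $z$ is $z+U(\zeta(t)-\zeta(0))$, where $\zeta$ is the $G$-orbit of $p+U^*z$. The same holds for $G^{[k]}_U$, which by (a) depends only on the restriction of $U$ to $E_{\le k}$.

Consider a simulated run in which round $k$ is answered with orbits of $G^{[k]}_U$. Count the output as the point chosen in round $N+1$.

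Suppose that $U$ has been defined on $E_{<k}$. The finite random set of points chosen in rounds $1,\dots,k$ is then determined. Take an orthonormal sequence orthogonal to $U(E_{<k})$, and send an orthonormal basis of $E_k$ to consecutive terms far out in it. By Bessel's inequality and dominated convergence, we can arrange that, with probability at least $1-\eta/(N+1)$, all these points satisfy $\|\pi_kU^*z\|\le\delta/(N+1)$.

Do this for $k=1,\dots,N+1$. With probability at least $1-\eta$, for every $k$, each point chosen in round $k$ satisfies $\|\pi_{\ge k}U^*z\|\le\delta$. On that event, (b) shows that the simulated run is the true run on $G_U$. □

## Methods

We begin with the recovery of resolvents and of the nearest common fixed point.

**Theorem 1.** *Let $u\in H$, $r\in(0,\infty]$ and $N\ge1$.*

(i) *Let $S$ be any nonexpansive semigroup, with $\mathrm{Fix}(S)\ne\emptyset$ if $r=\infty$. Define*
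$$z_1=u,\qquad z_{k+1}=\frac1{k+1}\,u+\frac k{k+1}\,L_{r/k}z_k.\tag{5}$$
*Then*
$$\|z_{N+1}-J_ru\|\le\frac{\|u-J_ru\|}{\sqrt{N+1}}.$$

(ii) *Let $H$ be infinite-dimensional, $R>0$ and $0<\eta<1$. For every $N$-round orbit method there is a Lipschitz convex function $\Phi$ on $H$, with a minimizer within distance $R$ of $u$, such that for $G=\partial\Phi$,*
$$\|\hat z-J_ru\|\ge(1-\eta)\frac R{\sqrt{N+1}}$$
*with probability at least $1-\eta$.*

*Consequently, in infinite dimension,*
$$\inf_{\text{methods}}\ \sup_{S:\ \mathrm{dist}(u,\mathrm{Fix}(S))\le R}\mathbb E\,\|\hat z-J_ru\|=\frac R{\sqrt{N+1}}.$$

*Proof of (i).* Put $y=J_ru$. By (5),
$$(k+1)(z_{k+1}-y)=k(L_{r/k}z_k-y)+(u-y).$$
For $r<\infty$, Lemma 2 with $s=r/k$ and $w=(u-y)/r\in Gy$ gives
$$(k+1)^2\|z_{k+1}-y\|^2\le k^2\|z_k-y\|^2+\|u-y\|^2.$$
This also holds for $r=\infty$, because $\|L_\infty z_k-y\|\le\|z_k-y\|$ and $\langle u-y,L_\infty z_k-y\rangle\le0$. Summing over $k\le N$ proves (i). □

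Since $\|u-J_ru\|\le\mathrm{dist}(u,\mathrm{Fix}(S))$, the last assertion follows from (i) and (ii).

For (ii), we build a gradient flow that almost exchanges a distinguished coordinate $x_0$ with one unused coordinate. The exchange lowers $x_0$ so far that no further coordinate is needed.

Let $E=\mathbb R^{2n+1}$ have orthonormal basis $e_0,\dots,e_n,f_1,\dots,f_n$, with coordinates $x_0,\dots,x_n,v_1,\dots,v_n$. For $\kappa>0$, put
$$\lambda=e^{-\kappa\pi/2},\qquad\ell=\sqrt{1+\lambda^2},\qquad\Lambda=6e^{\pi/\kappa},\qquad a_j=\frac{e_0-\lambda e_j}{\ell},$$
and define
$$g(\xi,v)=\max_{0\le\theta\le\pi}e^{-\theta/\kappa}(\xi\sin\theta-v\cos\theta).\tag{6}$$
The function $g$ is convex, positively homogeneous and $1$-Lipschitz. Clearly $g(\xi,0)\le\xi^+$. Testing $\theta=0,\pi/2,\pi$ gives
$$g(\xi,v)\ge e^{-\pi/\kappa}\max\{\xi^+,|v|\}.\tag{7}$$

Set
$$\psi_j(z)=\Lambda^{-j}g(\langle a_j,z\rangle,v_j)\quad(1\le j\le n),\qquad\psi_{n+1}(z)=\Lambda^{-n-1}x_0.$$
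We use two versions: the *uncapped* one, $\psi=\max_{j\le n}\psi_j$, and the *capped* one, $\psi=\max_{j\le n+1}\psi_j$. The zero set of $\psi$ is the cone
$$K=\{x_0\le\lambda x_j\text{ and }v_j=0\text{ for }1\le j\le n\},$$
intersected with $\{x_0\le0\}$ in the capped version.

One can reach $K$ by lowering $x_0$ (if capped), raising the $x_j$ and setting the $v_j$ to zero. Hence (7) gives a constant $c=c(n,\kappa)>0$ with
$$c\,\mathrm{dist}(z,K)\le\psi(z)\qquad(z\in E).\tag{8}$$
Finally, for $\gamma,W>0$, let
$$\varphi=\max\{\gamma,\psi\},\quad\varphi_k=\max\{\gamma,\psi_1,\dots,\psi_k\},\quad G=W\partial\varphi,\quad G^{[k]}=W\partial\varphi_k.\tag{9}$$
Every point of $K$ minimizes $\varphi$.

**Lemma 4.** *Let $1\le k\le n$. Suppose that $z$ is within distance $\gamma/4$ of a point $z'$ with $x_j=v_j=0$ for $k\le j\le n$. Then, in either version, $z$ has the same orbit under $G$ and $G^{[k]}$.*

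*Proof.* We first follow the $G^{[k]}$-orbit of $z'$. Along it, write
$$\xi=\frac{x_0-\lambda x_k}\ell,\qquad v=v_k,\qquad\sigma=\frac{x_0+x_k/\lambda}\ell,$$
so that $\ell x_0=\xi+\lambda^2\sigma$. We claim that at all times
$$x_0^+\le\tfrac12\Lambda\,g(\xi,v).\tag{10}$$

The function $\varphi_k$ is the maximum of a compact family of affine functions. So, at almost every time, the velocity is a nonnegative combination of vectors
$$d_{j,\theta}=-\sin\theta\,a_j+\cos\theta\,f_j,$$
where $j\le k$, $\psi_j\ge\gamma$, and $\theta$ attains the maximum defining $\psi_j$. In particular, $x_0$ is nonincreasing. It therefore suffices to prove (10) on the initial interval where $x_0>0$. If this interval is nonempty, then $\xi=\sigma>0$ and $v=0$ at time zero.

The vector $d_{k,\theta}$ changes $(\xi,v,\sigma)$ at the rate $(-\sin\theta,\cos\theta,0)$. For $j<k$, the vector $d_{j,\theta}$ changes it at a nonnegative multiple of $(-1,0,-1)$.

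If $v<0$, every maximizer in (6) has $\theta\le\pi/2$, since otherwise $\pi-\theta$ would give a larger value. Thus $\dot v\ge0$ almost everywhere on $\{v<0\}$, and so $v\ge0$ at all times.

Write $(\xi,v)=\rho(\cos\phi,\sin\phi)$ with $0\le\phi\le\pi$, and put $\Psi=\rho e^{\kappa\phi}$. We show that $\Psi-\sigma$ is nondecreasing as long as $\rho>0$.

The derivative of $\Psi$ along $d_{k,\theta}$ is
$$e^{\kappa\phi}\big(\kappa\cos(\theta-\phi)-\sin(\theta-\phi)\big).\tag{11}$$
Here $\theta$ maximizes $e^{-\theta/\kappa}\sin(\theta-\phi)$ on $[0,\pi]$, and the maximum is positive. Hence $\theta>0$, so the derivative of this function at $\theta$ is nonnegative. That derivative has the sign of (11).

The derivative of $\Psi-\sigma$ along $(-1,0,-1)$ is
$$1-e^{\kappa\phi}(\cos\phi-\kappa\sin\phi).$$
This vanishes at $\phi=0$, and its derivative in $\phi$ is $(1+\kappa^2)e^{\kappa\phi}\sin\phi\ge0$. So it is nonnegative as well.

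Since $\Psi=\sigma$ initially, we obtain $\sigma\le\Psi\le e^{\kappa\pi}\rho$, and therefore
$$\ell x_0=\xi+\lambda^2\sigma\le\xi+\rho.$$
By continuity, this also prevents $\rho$ from reaching zero while $x_0>0$. Now $\xi+\rho\le2\xi^++|v|\le3e^{\pi/\kappa}g(\xi,v)$ by (7), and (10) follows.

The coordinates with index $j>k$ stay zero on this orbit. Hence, for every $j>k$, including $j=n+1$,
$$\psi_j\le\Lambda^{-k-1}x_0^+\le\tfrac12\psi_k\le\tfrac12\varphi_k.$$
The $G^{[k]}$-orbit of $z$ stays within $\gamma/4$ of that of $z'$, and all these functions are $1$-Lipschitz. Along the orbit of $z$ we therefore have
$$\psi_j\le\tfrac12\varphi_k+\tfrac38\gamma<\varphi_k\qquad(j>k).$$
Thus $\varphi=\varphi_k$ near this orbit. By uniqueness, it is also the $G$-orbit of $z$. □

**Lemma 5.** *In either version, let $y=P_Ke_0$, and let $0<r<\infty$ satisfy $rWc\ge1$. Then*
$$\langle e_0-y-rw,\ z-ty\rangle\le\gamma/c\qquad(w\in Gz,\ t\ge0).\tag{12}$$
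*In particular, $\|J_re_0-y\|^2\le\gamma/c$, and the same bound holds for $J_\infty$.*

*Proof.* The vector $e_0-y$ lies in the polar cone of $K$, is orthogonal to $y$, and has norm at most $1$. By (8),
$$\langle e_0-y,z-ty\rangle\le\mathrm{dist}(z,K)\le\varphi(z)/c.$$
Since $\varphi(ty)=\gamma$, we also have $\langle w,z-ty\rangle\ge W(\varphi(z)-\gamma)\ge0$. These two estimates give (12). For the last assertion, take $t=1$, $z=J_re_0$ and $w=(e_0-z)/r$, and then let $r\to\infty$. □

*Proof of Theorem 1(ii).* By translation and dilation, assume that $u=0$ and $R=1$. Use the capped version with $n=N$, and choose $W$ with $rWc\ge1$. Put $p=e_0$, and define the decomposition by
$$E_0=\{0\},\qquad E_{\le k}=\mathrm{span}\{a_j,f_j:j\le k\}\quad(1\le k\le N).$$
Then $E_{N+1}$ is spanned by $\lambda e_0+e_1+\dots+e_N$, so
$$\|\pi_{N+1}p\|=\frac{\lambda}{\sqrt{\lambda^2+N}}.$$

Condition (a) of Lemma 3 is clear. Points of $p+E_{<k}$ have $x_j=v_j=0$ for $j\ge k$, so Lemma 4 gives (b) with $\delta=\gamma/4$.

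Take $U$ from Lemma 3 and put $\Phi(z)=W\varphi(p+U^*z)$. The unit vector $-Up$ minimizes $\Phi$. The point to be computed is $U(J_rp-p)$, where $J_r$ now refers to (9). Since $K\subseteq\{x_0\le0\}$, we have $P_Kp=0$. By Lemma 5, with probability at least $1-\eta$ the error is at least
$$\frac{\lambda}{\sqrt{\lambda^2+N}}-\sqrt{\gamma/c}-\frac\gamma4.$$
Choosing first $\kappa$ and then $\gamma$ small makes this exceed $(1-\eta)/\sqrt{N+1}$. □

We turn to problem (4), with $G$ acting in $H_1$. Its residual is
$$\mathrm{res}(x)=\max\big\{\|x-J^1_1x\|,\ \|Ax-J^2_1Ax\|,\ \|x-J_1x\|\big\}.$$

**Theorem 2.** *Let $N\ge1$. Consider problems (4) with maximal monotone $B_1,B_2,G$, with $\|A\|\le1$, and with a solution within distance $R$ of a given point $u$.*

(i) *Using $N$ orbits and $N$ evaluations each of $J^1_1$ and $J^2_1$, one can find $x$ with $\mathrm{res}(x)\le7R/\sqrt N$.*

(ii) *Let $H_1$ be infinite-dimensional and $0<\eta<1$. For every $N$-round orbit method there is such a problem for which, with probability at least $1-\eta$,*
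$$\mathrm{res}(\hat z)\ge\frac R{3\sqrt{N+1}}.$$
*One can take $\Gamma$ to be a half-space known to the method, and $S$ to be a convex gradient flow.*

(iii) *Using one evaluation each of $J^1_k$, $J^2_k$ and $J_k$ for $k=1,\dots,N$, one can find $x$ with $\mathrm{res}(x)\le12R/N$.*

*Proof.* (i) Let $p$ be a solution with $\|u-p\|\le R$. At a point $x$, put
$$b_1=x-J^1_1x,\qquad b_2=Ax-J^2_1Ax,\qquad b_3=\tfrac12(x-L_1x),\qqu\Sigma(x)=\sum_i\|b_i\|^2.$$
The resolvents are firmly nonexpansive, and $\|L_1x-p\|\le\|x-p\|$. Hence $b=b_1+A^*b_2+b_3$ satisfies
$$\langle b,x-p\rangle\ge\Sigma(x),\qquad\|b\|^2\le3\Sigma(x).$$
The step $x\mapsto x-b/3$ therefore decreases $\|x-p\|^2$ by at least $\Sigma(x)/3$. Starting from $u$, the best of the first $N$ points has $\Sigma(x)\le3R^2/N$.

Lemma 2 with $s=1$, $z=x$, $y=J_1x$ and $w=x-y$ gives $\|L_1x-x+2w\|\le\sqrt2\|w\|$. Thus $\|w\|\le2\|x-L_1x\|$, and
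$$\mathrm{res}(x)\le4\sqrt{\Sigma(x)}\le7R/\sqrt N.$$

(ii) Assume that $u=0$ and $R=1$. Use the uncapped version with $n=N+1$, $\lambda=9/10$ and $Wc>1$. Put
$$E_0=\mathrm{span}\{e_0\},\qquad E_k=\mathrm{span}\{e_k,f_k\},\qquad\varepsilon=\lambda/\sqrt n,\qquad p=\varepsilon e_0.$$
Fix a unit vector $e\in H_1$. By Lemma 4, Lemma 3 applies with $Ue_0=e$ and $\delta=\gamma/4$.

Take $B_1=0$, $H_2=\mathbb R$ and $Az=\langle z,e\rangle$, and let $B_2$ be the normal cone of $[0,\infty)$. The point $p'=\varepsilon(e_0+\lambda^{-1}\sum_{j\ge1}e_j)$ lies in $K$. Hence $U(p'-p)$ is a solution of norm $1$.

Let $\rho=\mathrm{res}(\hat z)$ and $\zeta=p+U^*\hat z$. We may assume that $\rho\le1$. On the event given by Lemma 3,
$$x_0(\zeta)\ge\varepsilon-\rho,\qquad|x_n(\zeta)|\le\delta,\qquad\|\zeta-J_1\zeta\|\le\rho,$$
where $J_1$ refers to (9).

By (8), every element of $Gy$ has norm at least $Wc>1$ when $\psi(y)>\gamma$. So $\psi(J_1\zeta)\le\gamma$, and $\mathrm{dist}(\zeta,K)\le\rho+\gamma/c$. Since $x_0-\lambda x_n\le0$ on $K$, we get
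$$\varepsilon-\rho-\delta\le\sqrt2\,(\rho+\gamma/c).$$
As $\lambda/(1+\sqrt2)>1/3$, a small $\gamma$ gives the assertion.

(iii) Work in $H_1\times H_2\times H_1$ with $\mathbf G=B_1\times B_2\times G$, its resolvents $\mathbf J_r$, and
$$q(x^1,x^2,x^3)=\tfrac12\|Ax^1-x^2\|^2+\tfrac12\|x^1-x^3\|^2.$$
The gradient of $q$ is $3$-Lipschitz. Put $z_0=\bar z_0=(u,Au,u)$ and $\theta_k=2/(k+1)$, and define
$$\begin{aligned}m_k&=(1-\theta_k)\bar z_{k-1}+\theta_kz_{k-1},\\ z_k&=\mathbf J_k\big(z_{k-1}-\tfrac k6\nabla q(m_k)\big),\\ \bar z_k&=(1-\theta_k)\bar z_{k-1}+\theta_kz_k.\end{aligned}$$
Then $z_{k-1}-z_k=\frac k6\nabla q(m_k)+kw_k$ with $w_k\in\mathbf Gz_k$.

For any $y$, smoothness and convexity give
$$q(\bar z_k)\le(1-\theta_k)q(\bar z_{k-1})+\theta_kq(y)+\theta_k\langle\nabla q(m_k),z_k-y\rangle+\tfrac32\theta_k^2\|z_k-z_{k-1}\|^2.$$
Multiply by $D_k=k(k+1)/12$, noting that $D_k(1-\theta_k)=D_{k-1}$, $D_k\theta_k=k/6$ and $3D_k\theta_k^2\le1$. Expanding $\langle z_{k-1}-z_k,z_k-y\rangle$ and summing, we obtain, for every $j\ge1$,
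$$D_j\big(q(\bar z_j)-q(y)\big)+\sum_{k\le j}k\langle w_k,z_k-y\rangle+\tfrac12\|z_j-y\|^2\le\tfrac12\|z_0-y\|^2.\tag{13}$$

First take $y=\mathbf p=(p,Ap,p)$, with $p$ as in (i), and put $\rho=\sqrt3R$. Then (13) gives
$$\|z_j-\mathbf p\|\le\rho,\qquad D_Nq(\bar z_N)\le\rho^2/2.$$

Next take $y=\mathbf J_1\bar z_N$ and $w=\bar z_N-y\in\mathbf Gy$. The point $\bar z_N$ is the average of the $z_k$ with weights proportional to $k$. Hence $\|z_0-y\|\le2\rho$, and by monotonicity the sum in (13) is at least $6D_N\|w\|^2$. Also $q(y)\le2q(\bar z_N)+3\|w\|^2$. It follows that $3D_N\|w\|^2\le\frac52\rho^2$.

We have shown that $\sqrt{2q(\bar z_N)}\le6R/N$ and $\|w\|\le\sqrt{30}\,R/N$. The identity minus a resolvent is nonexpansive, so the first component of $\bar z_N$ has residual at most $12R/N$. □

The slopes in (9) range over exponentially many scales. For resolvents of general monotone generators, the order $N^{-1/2}$ persists even when every orbit has speed at most $3$.

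**Theorem 3.** *Let $H$ be infinite-dimensional, $N\ge1$ and $0<\eta<1$. For every $N$-round orbit method there is a Lipschitz monotone mapping $G:H\to H$ with $\sup_z\|Gz\|\le3$ such that, with probability at least $1-\eta$,*
$$\|\hat z-J_10\|\ge\frac1{150\sqrt N}.$$

*Proof.* Use the space $E$ above with $n=16N$. Put $\varepsilon=1/(12n)$, and let $\gamma>0$ be small. Define affine functions
$$V_0=2x_0-2\varepsilon,\qquad V_{2j-1}=x_0-x_j-j\gamma,\qquad V_{2j}=x_0+x_j-v_j-j\gamma\quad(1\le j\le n).$$
Form their running maximum and its increments:
$$m_{-1}=\big(\max_iV_i-\varepsilon\big)^+,\qquad m_i=\max\{m_{i-1},V_i\},\qquad\mu_i=\frac{m_i-m_{i-1}}\varepsilon.$$
The $\mu_i$ are nonnegative, and their sum is
$$|\mu|=\min\{1,(\max_iV_i)^+/\varepsilon\}.\tag{14}$$
Hence
$$Gz=e_0+\sum_i\mu_i(z)\nabla V_i$$
is Lipschitz and has norm at most $3$.

First, we show that $G$ is monotone. Let primes refer to a second point, and put $d_i=\mu_i-\mu'_i$. We have $V_i\le m_i$, with equality if $\mu_i>0$. Therefore
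$$\sum_iV_id_i\ge\sum_im_id_i=m_{-1}(|\mu|-|\mu'|)+\varepsilon\sum_{l\le i}\mu_ld_i.$$
The first term on the right is nonnegative, since $m_{-1}>0$ implies $|\mu|=1$. Adding the symmetric inequality gives
$$\langle Gz-Gz',z-z'\rangle\ge\varepsilon\sum_{l\le i}d_ld_i=\frac\varepsilon2\Big(\big(\sum_id_i\big)^2+\sum_id_i^2\Big)\ge0.$$

Next, we show that an orbit uses at most eight new pairs of coordinates. Call the pair $j$ *unused* at a point if $x_j=v_j=0$ there. Let $G_m$ be built in the same way from $V_0,\dots,V_{2m}$ alone. Then $G=G_m$ wherever
$$V_i\le\max\{0,V_0,\dots,V_{2m}\}\qquad(i>2m).\tag{15}$$
Suppose that all pairs $j>m$ are unused at the starting point. There are three phases.

* While $x_0\ge2\varepsilon$, we have $V_0\ge x_0$. So (15) holds with margin $\gamma$ on the $G_m$-orbit, and this is the $G$-orbit.

* From then on, follow $G_j$ with $j=m+1$. Let $\alpha(t)$ and $\beta(t)$ be the integrals of $\mu_{2j-1}$ and $\mu_{2j}$ over the next $t$ units of time. Then $x_j=\alpha-\beta$ and $v_j=\beta$, so
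$$\dot\beta\le(V_{2j}-V_{2j-1})^+/\varepsilon\le2\alpha/\varepsilon.$$
Since $\alpha$ is nondecreasing, $\beta\le\alpha/2$ for $t\le\varepsilon/4$. During this time $V_{2j}\ge x_0-j\gamma$, so (15) holds with $j$ in place of $m$ and with margin $\gamma$. Apply this argument to eight consecutive intervals of length $\varepsilon/4$, admitting one new pair in each.

* Since $\dot x_0\le-1$, we have $x_0\le0$ ever after. All unused pairs then have $V_i\le-\gamma$, and they remain unused.

Thus (15) holds on the whole orbit with $m+8$ in place of $m$ and with margin $\gamma$. The $V_i$ are $2$-Lipschitz and the flow of $G_{m+8}$ is nonexpansive. Hence the $G$-orbit and the $G_{m+8}$-orbit still agree if the starting point is moved by at most $\delta=\gamma/4$.

We can now apply Lemma 3 with $p=\frac32e_0$, $E_0=\mathrm{span}\{e_0\}$ and $G^{[k]}=G_{8k}$. Each of $E_1,\dots,E_N$ consists of eight consecutive pairs, and $E_{N+1}$ consists of the last $8N$ pairs.

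Finally, we evaluate everything at $y=J_1p$. With $M=\sum_{i\ge1}\mu_i$, the equation $y+Gy=p$ reads
$$x_0+2\mu_0+M=\tfrac12,\qquad x_j=\mu_{2j-1}-\mu_{2j},\qquad v_j=\mu_{2j}.$$
We claim that $x_0\ge\varepsilon$. Note that $\mu_i>0$ implies $V_i>0$. This proves the claim if $\mu_0>0$.

Suppose that $\mu_0=0$. Since $M=\sum_{j\ge1}(x_j+2v_j)$, the Cauchy–Schwarz inequality gives
$$0\le\sum_{i\ge1}\mu_iV_i\le x_0M-\sum_{j\ge1}(x_j^2+v_j^2)\le x_0M-\frac{M^2}{5n}.$$
Together with $x_0+M=\frac12$, this yields $x_0\ge1/(10n+2)\ge\varepsilon$.

It follows that $|\mu|\le\frac12$, so $V_{2j-1}\le\varepsilon/2$ by (14). Thus $x_j\ge\varepsilon/2-n\gamma\ge1/(25n)$ for all $j\ge1$, provided $\gamma$ is small. On the event given by Lemma 3, the error is at least
$$\|\pi_{N+1}(y-p)\|-\delta\ge\frac{\sqrt{8N}}{400N}-\frac\gamma4.$$
This exceeds $1/(150\sqrt N)$ for small $\gamma$. □

**Remark 1.** For a continuous monotone mapping with $\sup\|G\|\le3$, the same order is reached with $N$ point evaluations. Put $y=J_10$, $z_1=0$ and $(k+1)z_{k+1}=kz_k-Gz_k$. Monotonicity gives
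$$(k+1)^2\|z_{k+1}-y\|^2\le k^2\|z_k-y\|^2+36,$$
so $\|z_{N+1}-y\|\le6/\sqrt{N+1}$. In this class, a complete orbit is therefore worth only a bounded number of values of $G$ in the worst case.

The construction also limits operator splitting. For linear $G$, Duhamel's formula gives the response to a constant force from one unforced orbit. In the nonlinear case we have the following consequence.

**Corollary 1.** *Let $N\ge1$, $0\in G0$ and $\|b\|=1$. Let $X$ solve $\dot X+GX\ni b$ with $X(0)=0$.*

(i) *The iteration $z_0=0$, $z_{k+1}=L_{1/N}z_k+b/N$ satisfies $\|z_N-X(1)\|\le7/\sqrt N$.*

(ii) *Let $H$ be infinite-dimensional and $0<\eta<1$. For every $N$-round orbit method there is a convex subdifferential $G$ with $0\in G0$ such that $\|\hat z-X(1)\|\ge1/(3\sqrt{N+1})$ with probability at least $1-\eta$.*

*Proof.* (i) Put $s=1/N$, $y_0=0$, $y_{k+1}=J_s(y_k+sb)$ and $d_k=y_{k+1}-y_k$. Firm nonexpansiveness gives
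$$\|d_k\|\le s,\qquad\sum_k\|d_{k+1}-d_k\|^2\le s^2.$$
Apply Lemma 2 with $y=y_{k+1}$ and $w=b-d_k/s$, for which $\|w\|\le2$. This gives
$$\|z_{k+1}-y_{k+2}\|\le\big(\|z_k-y_{k+1}\|^2+4s^2\big)^{1/2}+\|d_{k+1}-d_k\|.$$
By induction and the Cauchy–Schwarz inequality,
$$\|z_N-y_{N+1}\|\le s\sqrt{1+4N}+s\sqrt N.$$
Lemma 1(iii), applied to $G-b$, gives $\|y_N-X(1)\|\le2/\sqrt N$. Adding these two bounds and $\|d_N\|\le s$ proves (i).

(ii) Use the uncapped version with $n=2N+1$, $\lambda=9/10$ and $Wc\ge1$. Put $E_0=\mathrm{span}\{e_0\}$ and $E_k=\mathrm{span}\{e_k,f_k\}$ for $1\le k\le N$, and let $E_{N+1}$ consist of the remaining pairs. By Lemma 4, Lemma 3 applies with $p=0$, $Ue_0=b$ and $\delta=\gamma/4$.

Then $X=UY$, where $\dot Y+GY\ni e_0$ in $E$ and $Y(0)=0$. The projection of $e_0$ onto $K$ is
$$y=\frac{\lambda}{\lambda^2+n}(\lambda e_0+e_1+\dots+e_n).$$
Indeed, $y\in K$ is orthogonal to every $a_j$, and $e_0-y$ is a positive multiple of $\sum_ja_j$.

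Inequality (12) with $r=1$ gives $\frac12\frac d{dt}\|Y(t)-ty\|^2\le\gamma/c$. With probability at least $1-\eta$, the error is therefore at least
$$\frac{\lambda\sqrt{N+1}}{\lambda^2+2N+1}-\sqrt{2\gamma/c}-\frac\gamma4.$$
This exceeds $1/(3\sqrt{N+1})$ for small $\gamma$. □

## Results and discussion

Iteration (5) is a nonlinear substitute for the Laplace formula. In infinite dimension, its worst-case error is the least possible for every $N$, including the constant. For $r=\infty$ it is the Shimizu–Takahashi scheme with $\alpha_n=1/(n+1)$ and ergodic limits in place of finite averages. For finite $r$, its averaging horizon $r/k$ shrinks as the iteration proceeds.

Theorem 2 shows that no choice of windows, weights or inertial terms in (3) gives a worst-case residual better than order $N^{-1/2}$. Corollary 1 gives the same barrier for every splitting scheme that accesses one operator only through its exact flow, even when the other operator is constant.

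We count orbits and resolvents, and do not count the work needed to compute them. The constants outside Theorem 1 are not claimed to be sharp, and Theorem 2(iii) uses unbounded resolvent parameters. The gradient flows in our lower bounds have slopes that grow exponentially with $N$, while the bounded generators of Theorem 3 are only shown to be monotone. We leave open whether gradient flows with uniformly bounded slopes allow a better order.

## Conclusions

A nonexpansive semigroup determines its resolvents. In infinite dimension, with a common fixed point within distance $R$, $N$ rounds of complete orbits determine a resolvent value to minimax accuracy exactly $R/\sqrt{N+1}$. For the split problem with $\|A\|\le1$ and a solution within distance $R$, a small residual $\varepsilon$ requires order $R^2/\varepsilon^2$ rounds of orbits in the worst case, whereas order $R/\varepsilon$ resolvents suffice.
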